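# PAC Lifelong Reinforcement Learning over a Continuum of Episodic Continuous State Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an agent that faces a sequence of episodic, continuous-state, finite-action reinforcement learning (RL) tasks. Each task has a Lipschitz optimal Q-function and is long compared with the covering number of the state-action space. The dynamics are arbitrary, no task needs to repeat, and an adversary may choose the order. Suppose the optimal Q-functions lie near an unknown $r$-dimensional linear space. We give an algorithm whose expected number of episodes that are not $\epsilon$-optimal, averaged over many tasks, is $2^{O(r)}H^5/\epsilon^2$ per task up to logarithmic factors, where $H$ is the horizon. This follows from a general reduction. Given finitely many candidate sets of Q-functions, the agent matches, up to logarithmic factors and an additive $\widetilde O(\epsilon^{-2})$, the per-task cost of any learner that is told the right set and tolerates a small approximation error. The overhead grows as the square root of the number of tasks. For general candidate families it is optimal up to logarithms at constant accuracy and horizon. The results concern sample complexity, and the algorithm is not computationally efficient.

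**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An agent that has solved many related control problems should need little experience to solve the next one. The potential saving is largest when the state space is continuous, because learning a task from scratch costs at least as much as covering the space.

Liu, Guo and Brunskill [13] gave a probably approximately correct (PAC) analysis of this question. Their only stated smoothness assumption is on the optimal Q-function, and their bound for later tasks replaces the covering number by a function of the number of distinct tasks. They need tasks drawn i.i.d. from finitely many well separated Markov decision processes (MDPs), or tight clusters of them, with bounded diameter.

Natural task families are not finite. The spring-mass system in their experiments has three real parameters, from which they selected three MDPs. Discretizing such a family makes the number of tasks a power of $1/\epsilon$, which can cancel the gain from transfer. To our knowledge, existing guarantees that remove the size of the state space for infinite families all restrict the dynamics.

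This paper shows that structure in the optimal Q-functions is enough, provided the tasks are episodic and long. We call a set of Q-functions a *library*. The agent knows a finite family of candidate libraries, each of which may be infinite, and one of which approximately contains the optimal Q-functions of the tasks.

- **Any library can be exploited without being known (Theorem 1).** Suppose each candidate has a learner that uses $m$ episodes and tolerates a small approximation error. Then the long-run cost per task is $\widetilde O(m+\epsilon^{-2})$. No diameter, gap, task distribution or task diversity is assumed.
- **Unknown subspaces can be learned (Theorem 2).** For Q-functions near $C$ unknown subspaces of dimension $r$, this cost is $\widetilde O(C\,2^{O(r)}H^5/\epsilon^2)$. Corollaries treat smoothly parameterized families and unknown state abstractions.
- **The overhead is necessary (Theorem 3).** For general families, at constant accuracy and horizon, its leading term is optimal up to logarithms.

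The obstacle is that smooth optimal values do not allow the agent to learn a model, or to learn how to reach a chosen state. It therefore cannot learn a task's Q-function everywhere, or simulate how a candidate learner would have performed.

Our algorithm instead occasionally *audits* a task. It computes confidence intervals for the optimal Q-function and narrows them wherever a randomly drawn candidate learner goes. If a library is consistent with the intervals, then along those paths the task is indistinguishable from an MDP that the library describes correctly. So either the candidate learners succeed with constant probability, or the audit refutes half of them.

## 2. RELATED WORK

For finitely many tasks, the closest results are [13] and its tabular predecessor [5]. Brunskill and Li [6] handle an adversarial order by fully exploring randomly chosen tasks, and Mutti and Tamar [14] study test-time regret for known, separated models. Other tabular work transfers state abstractions [1] or value bounds derived from model distances [11].

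For infinite families, representation learning has been analyzed under low inherent Bellman error [9], low-rank transitions [2] and linear MDP structure [3]. Each of these constrains the dynamics. The closest algorithm to ours is that of Duong, Wang and Zhang [8] for linear bandits, which keeps weights on candidate subspaces and updates them on randomly chosen exploration tasks. In their setting, exploration estimates the entire task parameter. Here that is impossible, and Lemmas 1 and 2 provide the replacement.

Single tasks with Lipschitz optimal Q-functions are treated in [15, 16, 17], with cost of order $\epsilon^{-(d+2)}$ in dimension $d$ for the latter two. Even with known features, a linear optimal Q-function can require a number of samples exponential in the smaller of the dimension and the horizon [20, 21]. So the factor $2^{O(r)}$ cannot be made polynomial.

We use several standard ideas. The outer loop is weighted majority with label-efficient feedback [12, 7]. The interval updates are a two-sided form of Delayed Q-learning [19]. The auxiliary MDP in Lemma 2 descends from the known-state MDP of Kearns and Singh [10]. Lemma 4, a single-task ingredient that we prove for completeness, eliminates functions by average Bellman error as in [22].

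## 3. PROBLEM SETTING

All tasks share a state space $S=S_1\cup\dots\cup S_H$, divided into layers, and a finite action set $A$. An episode starts from a distribution $b_0$ on $S_1$. Acting in layer $h$ draws a reward and a next state $(R,s')$ from an arbitrary joint law, with $s'\in S_{h+1}\cup\{\bot\}$. The symbol $\bot$ ends the episode and always follows layer $H$.

Rewards are nonnegative. From any state and under any policy, they sum to at most 1 almost surely. All objects are assumed measurable.

For a function $f$ on $S\times A$, let $V_f(s)=\max_a f(s,a)$ and $V_f(\bot)=0$, and let $\|f\|$ be the supremum norm. We write $Q^*$ and $V^*$ for a task's optimal value functions, $J(\pi)$ for the expected return of a policy, and $J^*$ for the optimal expected return.

The agent meets $T$ tasks, each for $K$ episodes. Each task may be chosen as a function of everything that happened before it starts. Before an episode the agent, possibly at random, selects a deterministic policy $\pi$, which may depend on the history within the episode. The episode is a *mistake* if $J(\pi)<J^*-\epsilon$, where $\epsilon\in(0,1)$. We bound the expected total number of mistakes.

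## 4. ALGORITHM

The algorithm keeps a weight for each candidate library. On every task it samples a few libraries, runs their learners and keeps the best resulting policy. This alone would never reveal that all of the sampled learners missed something better. With a small probability $p$, the agent therefore audits the task first.

**Algorithm 1: Lifelong RL with Audits**

1. Give every library weight 1.
2. For $t=1,\dots,T$:
   - Receive a task, and let $\rho_t$ be the normalized weights.
   - With probability $p$, run Algorithm 2 with $\rho_t$-trials, and halve the weight of every refuted library.
   - *Selection:* run $\ell$ fresh $\rho_t$-trials.
   - Play the policy with the highest score for the rest of the task.

### 4.1 Assumptions and definitions

Fix a tolerance $\zeta\in(0,1)$ and let $\tau=\zeta/(16H)$. We make two assumptions.

1. In every task, $Q^*$ is $L_Q$-Lipschitz on each layer, for a known metric and a known $L_Q$.
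2. The agent has a finite family $\mathfrak F$ of at least two libraries, and an $m$-learner for each. We write $\Lambda=\log_2|\mathfrak F|$.

*Definition 1.* A *library* is any set $F$ of bounded functions on $S\times A$. An *$m$-learner* for $F$ always stops within $m$ episodes and returns a policy. In every MDP as in Section 3 with $\|Q^*-f\|\le\zeta$ for some $f\in F$, whether or not $Q^*$ is Lipschitz, that policy must be $\epsilon/4$-optimal with probability at least $2/3$.

*Definition 2.* Partition $S\times A$ into $N$ *cells*, each contained in one layer and of diameter at most $\tau/L_Q$.

Thus $N$ is a covering number, and $Q^*$ varies by at most $\tau$ on a cell. Two points in one cell may have entirely different transitions.

### 4.2 Trials

*Definition 3.* A *$\rho$-trial* draws a library from $\rho$ and runs its learner. It then plays the returned policy for $n$ episodes. Their mean return is the *score*. The trial *succeeds* if the score is at least $J^*-3\epsilon/4$.

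The agent sees the score, but it cannot see success because it does not know $J^*$.

### 4.3 Audits

An audit maintains two functions $Q^-$ and $Q^+$ that are constant on cells. Define
$$V^\pm=V_{Q^\pm},\qquad w=\max\{Q^+-Q^-,0\},\qquad W=V_w .$$

*Definition 4.* A state is *settled* if $W(s)\le\zeta/2$. A trial *escapes* if it visits an unsettled state.

**Algorithm 2: Audit**

1. Set $Q^-=0$ and $Q^+=1$. Give each cell an empty buffer.
2. Run independent trials until $\nu$ consecutive ones finish without escaping. Whenever a trial reaches an unsettled state, abandon it and do the following.
   - *Probe:* finish the current episode, always taking an action of largest $w$. At each step, add $(R+V^-(s'),\,R+V^+(s'))$ to the buffer of the cell just played.
   - *Update:* for each cell whose buffer has $k$ entries, with means $(y^-,y^+)$, set $Q^-\leftarrow\max\{Q^-,y^--2\tau\}$ and $Q^+\leftarrow\min\{Q^+,y^++2\tau\}$, and empty the buffer.

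*Definition 5.* An audit *refutes* $F$ if, at its end, no $f\in F$ satisfies $Q^--\zeta/2\le f\le Q^++\zeta/2$ everywhere.

Refutation uses no further samples. It applies equally to libraries whose learners were never run.

### 4.4 Motivation for using libraries

One might hope to compete with an agent that knows the task MDPs and can travel to a state that identifies the task. Smoothness of $Q^*$ does not allow this.

PROPOSITION 1. *Fix $D\ge1$, $\epsilon\le1/8$, $T$, $K$ and any agent. There are two MDPs of horizon $D+2$ whose optimal Q-functions depend only on the layer and action, and differ by $1/4$ at some pair. An agent that knows the two MDPs can identify the task in one episode. The given agent makes $\Omega(T\min\{K,2^D,\epsilon^{-2}\})$ expected mistakes on i.i.d. uniform draws from them.*

The proof is in Section 6. The per-task bound of [13] does not depend on $\epsilon$, but its exploration routine also applies the Lipschitz constant to the Q-functions of auxiliary navigation problems. Proposition 1 shows that, in the episodic setting, some additional condition of this kind is needed for such a bound.

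## 5. THEORETICAL GUARANTEES

We use the parameters
$$\ell=\lceil 8\ln K\rceil,\qquad n=\lceil 8\epsilon^{-2}\ln(2\ell K)\rceil,\qquad k=\lceil\tau^{-2}\ln(32N^2K/\zeta)\rceil,$$
$$P=\lceil 8kN/\zeta\rceil,\qquad \nu=\lceil 8\ln(2(P+1)K)\rceil .$$
An audit will take at most
$$B=(P+1)\,\nu\,(m+n)=\widetilde O\big(NH^2\zeta^{-3}(m+\epsilon^{-2})\big)$$
episodes. Throughout, we assume that tasks are long enough to hold an audit and a selection:
$$K\ge\max\{8,\;B+\ell(m+n)\}.\tag{1}$$
The notation $\widetilde O$ hides logarithmic factors, none of which involves $T$.

THEOREM 1. *Suppose Assumptions 1 and 2 and condition (1) hold. Fix any $F\in\mathfrak F$, and let $M$ be the expected number of tasks whose $Q^*$ is not within $\zeta/2$ of an element of $F$. With $p=\min\{1,\sqrt{K\Lambda/(TB)}\}$, the expected number of mistakes of Algorithm 1 is at most*
$$T\big(\ell(m+n)+5\big)+4\sqrt{TK\Lambda B}+3K(\Lambda+M).$$

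When $M=0$, the bound divided by $T$ tends to $\widetilde O(m+\epsilon^{-2})$. The covering number affects this limit only through $\log K$.

The next theorem needs no candidates from the user, because the agent can construct them.

THEOREM 2. *Let $\zeta=\epsilon/(1600H^2)$, let $C,r\ge1$ be known, and suppose Assumption 1 holds. Suppose there are $C$ fixed, unknown linear spaces of functions, each of dimension at most $r$, such that all but $M$ tasks in expectation have $Q^*$ within $\zeta/4$ of an element of one of them. The agent can construct a family with*
$$m=C\,2^{O(r)}H^5\epsilon^{-2}\log^2(2CH/\epsilon)$$
*for which, under condition (1), the expected number of mistakes of Algorithm 1 is*
$$\widetilde O\Big(Tm+NH^4\sqrt{TKCrm/\epsilon^3}+K(CrN+M)\Big).$$

To compare rates, fix $C$, $r$ and $H$. Solving each task separately costs order $\epsilon^{-(d+2)}$ in dimension $d$. Discretizing the subspaces produces order $\epsilon^{-r}$ distinct tasks. The long-run cost in Theorem 2 is $\widetilde O(\epsilon^{-2})$ for every $d$ and $r$. A set of $C$ tasks, as in [13], is covered by $r=1$.

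The following corollaries keep Assumption 1 and condition (1). The first two use the $\zeta$ of Theorem 2.

COROLLARY 1 (Smooth families). *Suppose each task has $Q^*=\Phi(\theta,\cdot)$ for a hidden $\theta\in[0,1]^q$, where the fixed map $\Phi$ is unknown. Suppose $\Phi(\cdot,x)$ has $\beta$-Hölder norm at most 1 for every state-action pair $x$, with $q$ and $\beta$ known. Then the long-run cost per task is $\widetilde O(H^{5+2q/\beta}\epsilon^{-2-q/\beta})$, with constants depending on $q$ and $\beta$.*

COROLLARY 2 (Abstractions). *Let $\Psi$ be a known set of at least two partitions of $S\times A$, each into at most $N_0$ parts that respect the layers, with $\Psi$ finite. Suppose that for one unknown partition, every task's $Q^*$ is within $\zeta/2$ of a function constant on its parts. Then Theorem 1 holds with $M=0$, $\Lambda=\log_2|\Psi|$ and $m=\widetilde O(N_0H^5\epsilon^{-4})$.*

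COROLLARY 3 (Two phases). *Suppose Assumption 2 holds, tasks are i.i.d., and for some $F\in\mathfrak F$ a task's $Q^*$ is within $\zeta/2$ of an element of $F$ with probability at least $1-\eta$. Run Algorithm 1 with $p=1$ on $T_1$ tasks, and keep $\rho_t$ for a uniformly random $t\le T_1$. On a fresh task, selection alone finds an $\epsilon$-optimal policy within $\ell(m+n)$ episodes, with probability at least $1-3\Lambda/T_1-3\eta-5/K$. The fresh task need not satisfy (1).*

The proof of Theorem 1 has three steps. We show that an audit is short and accurate, that it refutes much of the weight whenever trials rarely succeed, and that this can happen only a few times. A fourth lemma supplies the learner for Theorem 2.

### 5.1 Lemmas

Call an audit *good* if, at its end, $Q^-\le Q^*\le Q^+$ everywhere and a fresh trial would escape with probability at most $1/8$.

LEMMA 1. *Suppose $Q^*$ varies by at most $\tau$ on each cell. Let the trial in Algorithm 2 be any randomized procedure of at most $m'$ episodes, which may depend on the current $Q^\pm$. The audit always ends within $(P+1)\nu m'$ episodes, and it is good with probability at least $1-1/K$.*

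PROOF. *Length.* Give a probe step $(s,a,s')$ the charge $w(s,a)-W(s')$. A probe has $w(s,a)=W(s)$ at each step and starts at an unsettled state. Its charges therefore telescope to more than $\zeta/2$.

Now sum the charges by cell. A probe visits each cell at most once, and a cell's width is fixed while its buffer fills. Since $V^+-V^-\le W$, an update gives
$$w_{\rm new}\le \frac1k\sum_{j=1}^k W(s'_j)+4\tau,$$
where each $W(s'_j)$ is evaluated when its sample is taken. The charges in a full buffer thus sum to at most $k(w_{\rm old}-w_{\rm new})+4\tau k$.

Widths lie in $[0,1]$ and never increase, and unfinished buffers contribute at most $kN$ in total. After $P'\ge1$ probes we therefore have
$$P'\zeta/2<2kN+4\tau HP'=2kN+P'\zeta/4,$$
so $P'<P$. The probes divide the audit into at most $P+1$ blocks, each with at most $\nu$ trials.

*Intervals.* The variable $R+V^*(s')$ lies in $[0,1]$ and has conditional mean $Q^*(s,a)$. Fix a cell and a buffer number. By the Azuma–Hoeffding inequality, the probability that this buffer fills and the mean of $R+V^*(s')-Q^*(s,a)$ over it exceeds $\tau$ in absolute value is at most $2e^{-2k\tau^2}$. Each cell fills at most $8N/\zeta$ buffers. So with probability at least $1-1/(2K)$, no such deviation occurs.

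On that event we use induction over the updates. If $V^+\ge V^*$ so far, then for every $x$ in the updated cell,
$$y^+\ge \frac1k\sum_jQ^*(s_j,a_j)-\tau\ge Q^*(x)-2\tau .$$
So the update preserves $Q^+\ge Q^*$. The argument for $Q^-$ is symmetric.

*Escapes.* The intervals are fixed within a block. If the escape probability exceeds $1/8$, the block ends the audit with probability at most $(7/8)^\nu$. A union bound over the blocks gives failure probability at most $1/(2K)$. □

The next lemma is the central step. A library that survives an audit may be wrong almost everywhere, and the real task may have no approximation in it. Its learner works nonetheless.

LEMMA 2. *Suppose an audit with $\rho$-trials is good and refutes libraries of total $\rho$-mass $\mu$. Then a $\rho$-trial on that task succeeds with probability at least $(1-\mu)/2-1/8$.*

PROOF. Fix the final intervals, and let $Z$ be the set of settled states. Let $u=b_0(S_1\setminus Z)$. Every trial has $n$ scoring episodes with independent starting states, so $(1-u)^n\ge7/8$. Hence $u\le1/n\le\epsilon/4$.

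Let $F$ be an unrefuted library, and let $f\in F$ satisfy the inequalities of Definition 5. Define an auxiliary MDP with the same $b_0$ as follows.

- At $s\notin Z$, action $a$ ends the episode and pays $f(s,a)$ clipped to $[0,1]$.
- At $s\in Z$, draw $(R,s')$ as in the real task. If $s'\in Z\cup\{\bot\}$, use this transition. Otherwise end the episode and pay $R+V^*(s')$.

This MDP satisfies the reward bound of Section 3. In the real task, the rewards collected before $s'$ plus $V^*(s')$ are at most 1 almost surely, since one could continue optimally from $s'$.

Let $\widetilde Q$ be its optimal Q-function. Backward induction over the layers gives $\widetilde Q=Q^*$ on $Z\times A$. Indeed, a transition into $Z$ has continuation value $V^*(s')$ by the induction hypothesis, and a transition out of $Z$ is paid that amount directly.

On $Z\times A$, the value $Q^*$ lies in an interval of length at most $\zeta/2$, and $f$ lies within $\zeta/2$ of that interval. Elsewhere, $f$ lies in $[-\zeta/2,1+\zeta/2]$, so clipping changes it by at most $\zeta/2$. Therefore
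$$\|\widetilde Q-f\|\le\zeta,$$
and the guarantee of the learner for $F$ applies to the auxiliary MDP. Its optimal return is at least $J^*-u$.

By Hoeffding's inequality, in any MDP,
$$\Pr\big(|\text{score}-J(\pi)|>\epsilon/4\big)\le 2e^{-n\epsilon^2/8}\le\frac1{\ell K}\le\frac16 .\tag{2}$$
A trial using $F$ in the auxiliary MDP therefore has score at least $J^*-3\epsilon/4$ with probability at least $2/3-1/6=1/2$.

Couple this trial with one in the real task, using the same random draws. The two are identical unless the real trial escapes. Thus, in the real task,
$$\Pr(\text{success}\mid F)\ge\tfrac12-\Pr(\text{escape}\mid F).$$
Multiply by $\rho(F)$, sum over the unrefuted libraries, and use $\Pr(\text{escape})\le1/8$. □

Call task $t$ *hard* if a $\rho_t$-trial on it succeeds with probability less than $1/8$. This property is determined before the agent decides whether to audit.

LEMMA 3. *For any $p\in(0,1]$, with $F$ and $M$ as in Theorem 1, the expected number of hard tasks is at most $3(\Lambda/p+M+T/K)$.*

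PROOF. Let $X$ count the hard tasks, $G$ the hard tasks that receive a good audit, and $Y$ the audits that refute $F$.

By Lemma 2, a good audit of a hard task has $\mu>1/2$, so it multiplies the total weight by at most $3/4$. The final weight of $F$ is $2^{-Y}$. Hence $2^{-Y}\le2^\Lambda(3/4)^G$, which gives
$$G\log_2(4/3)\le\Lambda+Y .$$

A good audit never refutes $F$ when $Q^*$ is within $\zeta/2$ of an element of $F$. Lemma 1 then gives $\mathbb EY\le pM+pT/K$, and also $\mathbb EG\ge\frac78p\,\mathbb EX$. The claim follows because $\frac78\log_2\frac43>\frac13$. □

LEMMA 4. *Let $\zeta=\epsilon/(1600H^2)$. Any union of $C$ known linear spaces of bounded functions, each of dimension at most $r$, has an $m$-learner with $m=C\,2^{O(r)}H^5\epsilon^{-2}\log^2(2CH/\epsilon)$.*

PROOF. We give a procedure for a single space $E$ that outputs a short list of policies. If some $f^*\in E$ has $\|f^*-Q^*\|\le\zeta$, the list will contain an $\epsilon/8$-optimal policy with probability at least $5/6$. If $E=\{0\}$, any policy will do. So let $r\ge1$ be the dimension of $E$, and put $\alpha=8H\zeta=\epsilon/(200H)$.

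*Tests.* For a policy $\pi$, a function $g\in E$ and a layer $h$, the test $(\pi,g,h)$ follows $\pi$ before layer $h$ and is greedy for $g$ from then on. Set $s_h=\bot$ if the episode has already ended. Define
$$\mathcal E(f)=\mathbb E\Big[\mathbf 1\{V_g(s_h)>0\}\sum_{j\ge h}\big(f(s_j,a_j)-R_j-V_f(s_{j+1})\big)\Big].$$
The expression inside the expectation is concave and $2H$-Lipschitz in $f$. The Bellman equation gives $\mathcal E(Q^*)=0$.

We have $V_f-V_{f-g}\le V_g$, and $g(s_j,a_j)=V_g(s_j)$ for $j\ge h$. Telescoping gives, for every $f$,
$$\mathcal E(f)-\mathcal E(f-g)\ \ge\ \psi_h(g):=\mathbb E_\pi\max\{V_g(s_h),0\}.\tag{3}$$

*Procedure.* Start with $\mathcal V_1=\{f\in E:\|f\|\le2\}$, and run $I=\lceil2r\,16^r\ln(2/\zeta)\rceil+1$ rounds. In round $i$, let $G_i$ be the convex hull of $\mathcal V_i$, and stop if it has volume zero. Otherwise proceed as follows.

1. Choose any $f_i\in\mathcal V_i$, and add its greedy policy $\pi_i$ to the list.
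2. Choose a point $z$ and a convex body $U=-U$ with $z+U\subseteq G_i$ and $\operatorname{vol}U\ge2^{-r}\operatorname{vol}G_i$. These exist because the average over $z\in G_i$ of $\operatorname{vol}(G_i\cap(2z-G_i))$ equals $2^{-r}\operatorname{vol}G_i$, by Fubini's theorem [18].
3. Choose a maximal set $\mathcal N\subseteq G_i$ in which no two points differ by an element of $U/16$. Then $G_i\subseteq\mathcal N+U/16$. The translates of $U/32$ centered at $\mathcal N$ are disjoint and lie in a translate of $\frac{33}{32}G_i$, so $|\mathcal N|\le66^r$.
4. For every $g\in\mathcal N-\mathcal N$ and every $h$, run the test $(\pi_i,g,h)$ for $n_1$ episodes. Let $\mathcal V_{i+1}$ contain the $f\in\mathcal V_i$ whose empirical value of $\mathcal E(f)$ lies in $[-\alpha,\alpha]$ in every test.

Apply Hoeffding's inequality on an $\alpha/(16H)$-net of $\mathcal V_1$, which has at most $(1+64H/\alpha)^r$ points. With $n_1=O(rH^4\epsilon^{-2}\log(2H/\epsilon))$, all empirical values are within $\alpha/2$ of their means, uniformly over $\mathcal V_1$ and all tests, with probability at least $5/6$. Assume this event.

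Every $f\in E$ with $\|f-f^*\|\le\zeta$ has $|\mathcal E(f)|\le4H\zeta=\alpha/2$, so it is never removed. Therefore
$$\operatorname{vol}G_i\ge(\zeta/2)^r\operatorname{vol}G_1\quad\text{for all }i.\tag{4}$$

*Progress.* We claim that if $\pi_i$ is not $\epsilon/8$-optimal, then
$$\operatorname{vol}G_{i+1}\le\big(1-\tfrac12\,16^{-r}\big)\operatorname{vol}G_i.\tag{5}$$

Let $e=f^*-f_i$. An action $a$ that is greedy for $f_i$ at $s$ satisfies
$$V^*(s)-Q^*(s,a)\le V_e(s)+V_{-e}(s)+2\zeta .$$
The expected sum of the left side along $\pi_i$ equals $J^*-J(\pi_i)>\epsilon/8=25H\alpha$. Hence $\psi_h(e)$ or $\psi_h(-e)$ exceeds $12\alpha$ for some $h$.

The function $\psi_h$ is sublinear, so there is a linear functional $\lambda\le\psi_h$ on $E$ with equality at that point. Since $f^*$ and $f_i$ both lie in $G_i$, the range of $\lambda$ on $G_i$ is an interval $[c,c+\Delta]$ with $\Delta>12\alpha$. Let $f_-$ and $f_+$ in $G_i$ attain its lower and upper ends.

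If $\lambda<c+\Delta/2$ on all of $\mathcal V_{i+1}$, then $G_{i+1}$ is disjoint from $(f_++G_i)/2$. This subset of $G_i$ has a $2^{-r}$ fraction of its volume, so (5) holds.

Otherwise take $f\in\mathcal V_{i+1}$ with $\lambda(f)\ge c+\Delta/2$, and put $y=(3f_-+z)/4$. The set $y+U/4$ lies in $G_i$, and $\lambda\le c+\Delta/4$ on it. Choose points of $\mathcal N$ within $U/16$ of $f$ and of $y$, and let $g$ be the first minus the second. Then $f'=f-g$ lies in $y+U/8$, so
$$\psi_h(g)\ge\lambda(f)-\lambda(f')\ge\Delta/4>3\alpha .$$

In the test $(\pi_i,g,h)$ we have $|\mathcal E|\le3\alpha/2$ on $\mathcal V_{i+1}$. By (3), $\mathcal E(f')<-3\alpha/2$. By concavity, $\mathcal E\ge-3\alpha/2$ on $G_{i+1}$. So $f'\notin G_{i+1}$.

A separating hyperplane now shows that $G_{i+1}$ misses at least half of the symmetric set $f'+U/8$, which lies in $G_i$. This proves (5).

*Conclusion.* By (4) and the choice of $I$, inequality (5) cannot hold in every round. So some $\pi_i$ is $\epsilon/8$-optimal.

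Run the procedure for each of the $C$ spaces. Estimate the return of every listed policy using $O(\epsilon^{-2}\log(CI))$ episodes each, so that all estimates are within $\epsilon/16$ with probability at least $5/6$. The policy with the best estimate is then $\epsilon/4$-optimal with probability at least $2/3$. The tests use at most $CIH\,66^{2r}n_1$ episodes, which gives the stated $m$. □

### 5.2 Proofs of the Main Theorems

PROOF OF THEOREM 1. We divide the mistakes into three parts.

The first part consists of the episodes spent on audits and selection. By Lemma 1, their expected number is at most $pTB+T\ell(m+n)$.

The second part consists of the remaining episodes of tasks that are not hard. On such a task, all $\ell$ selection trials fail with probability at most $(7/8)^\ell\le1/K$. By (2), some score is inaccurate by more than $\epsilon/4$ with probability at most $1/K$. Outside these events the selected policy is $\epsilon$-optimal. This part contributes at most $2T$.

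The third part consists of the remaining episodes of hard tasks. By Lemma 3, it contributes at most $3K\Lambda/p+3KM+3T$.

Our choice of $p$ gives $pTB\le\sqrt{TK\Lambda B}$ and $K\Lambda/p\le\sqrt{TK\Lambda B}+K\Lambda$. Adding the three parts proves the theorem. □

PROOF OF THEOREM 2. A *grid function* is constant on each cell and takes values in $(\tau/r)\mathbb Z\cap[-1,1]$. Let $\mathfrak F$ contain all unions of $C$ spaces, each spanned by $r$ grid functions. Then
$$\Lambda\le CrN\log_2(2r/\tau+1),$$
and Lemma 4 provides the learners. It remains to find one library that fits the tasks.

Choose a representative point in each cell. For a function $f$, let $f^\circ$ take on each cell the value of $f$ at its representative. For each unknown space $E$, the image $E^\circ$ has dimension at most $r$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals also have norm one [23]. Take such a basis of $E^\circ$ in the supremum norm, and round it toward zero to obtain grid functions. Let $F$ be the union of the $C$ resulting spans.

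Suppose $\|Q^*-f\|\le\zeta/4$ with $f\in E$. Then $\|Q^*-f^\circ\|\le\zeta/4+\tau$, and the coordinates of $f^\circ$ are at most 2 in absolute value. Rounding the basis moves $f^\circ$ by at most $2\tau$. So $Q^*$ is within $\zeta/4+3\tau<\zeta/2$ of an element of $F$.

Theorem 1 now applies with $B=\widetilde O(NmH^8/\epsilon^3)$. □

PROOF OF THE COROLLARIES. For Corollary 1, divide $[0,1]^q$ into $C=O(\zeta^{-q/\beta})$ equal cubes. By Taylor's theorem, on each cube $\Phi(\theta,\cdot)$ is within $\zeta/4$ of the span of the $\theta$-derivatives of $\Phi$ of order less than $\beta$ at the center. The dimension of this span depends only on $q$ and $\beta$. Apply Theorem 2.

For Corollary 2, the library of a partition consists of the functions constant on its parts. Any $Q^*$ within $\zeta$ of this library varies by at most $2\zeta$ on a part. As the learner, run Algorithm 2 with those parts as cells, with $\zeta'=32H\zeta$ in place of $\zeta$, and with 8 in place of $K$. Let a trial consist of $\lceil1/\epsilon\rceil$ episodes that are greedy for the current $Q^+$, and return the final greedy policy.

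By Lemma 1, this takes $\widetilde O(N_0H^5\epsilon^{-4})$ episodes and is good with probability at least $7/8$. In that case a single episode escapes with probability at most $\epsilon\ln(8/7)$. At a settled state, the greedy action has $V^*(s)-Q^*(s,a)\le\zeta'/2$. The policy therefore loses at most $\epsilon\ln(8/7)+H\zeta'/2<\epsilon/4$.

For Corollary 3, task $t$ is independent of $\rho_t$. The fresh task is therefore hard with probability equal to the expected fraction of hard tasks among the first $T_1$. Lemma 3 bounds this by $3\Lambda/T_1+3\eta+3/K$. On a task that is not hard, selection fails with probability at most $2/K$. □

## 6. LOWER BOUNDS

The square-root term of Theorem 1 is needed even in one-step problems. The argument uses the same trade-off between searching and missing as [6].

THEOREM 3. *Let $\epsilon=1/4$, $\zeta=1/16$, $2\le C\le T$ and $2\le N_1\le K$. There is a problem with $H=1$ and $N=N_1+\lceil\log_2C\rceil+1$, and a family with $\Lambda=C\log_2N_1$ and $m=O(\log^2C)$, with the following property. Every agent makes at least*
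$$\tfrac1{32}\min\big\{TN_1,\ \sqrt{TKCN_1}\big\}$$
*expected mistakes on some sequence of tasks whose optimal Q-functions all lie in one library.*

Here $B=\widetilde O(N)$. So when (1) holds and $T\ge KC/N_1$, the term $\sqrt{TK\Lambda B}$ is tight up to logarithms.

PROOF. There is one state, and rewards are deterministic. A safe action pays $1/2$. A further $\lceil\log_2C\rceil$ actions pay $0$ or $1/4$ and spell out an index $i\le C$. The remaining $N_1$ *search* actions pay 0, except that one of them may be active and pay 1.

A library is specified by search actions $a_1,\dots,a_C$. For each $i$ it contains two functions with index $i$: one with no active action and one with $a_i$ active. Its learner reads the index and then compares $a_i$ with the safe action. This takes $O(\log^2C)$ episodes, even with noisy rewards and error $\zeta$.

Use $C$ epochs of $L=\lfloor T/C\rfloor$ tasks, where tasks in epoch $i$ have index $i$. Any leftover tasks are arbitrary members of the library. Let $v=\lceil\sqrt{N_1L/K}\rceil\le L$, and mark $\lfloor L/v\rfloor$ disjoint windows of $v$ tasks in each epoch. Independently for each epoch, choose $a_i$ and one window uniformly at random. With probability $1/2$, make $a_i$ active during that window. Otherwise leave the whole epoch inactive.

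Condition on the earlier epochs. Let $x$ be the expected number of search actions played if this epoch is inactive. Each of them is a mistake. If $x\ge N_1\lfloor L/v\rfloor/2$, the epoch costs at least $N_1\lfloor L/v\rfloor/4$ in expectation.

Otherwise consider the active case. The agent behaves as in the inactive case until it plays $a_i$ inside the window. It does so with probability at most $x/(N_1\lfloor L/v\rfloor)<1/2$. If it does not, it makes $vK$ mistakes.

In both cases the epoch costs at least
$$\tfrac14\min\{N_1\lfloor L/v\rfloor,\ vK\}\ge\tfrac1{16}\min\{N_1L,\sqrt{N_1LK}\}.$$
Sum over the epochs, use $L\ge T/(2C)$, and fix the random choices by averaging. □

PROOF OF PROPOSITION 1. A state consists of a layer and a label $z\in[0,1]$. The label is drawn uniformly at the start of each episode and then stays fixed.

In the first layer, actions 1 and 2 end the episode with Bernoulli rewards of means $\frac12\pm2\epsilon$, with opposite signs in the two tasks. Action 3 enters a corridor of $D$ layers. To advance through it the agent must play a password in $\{1,2\}^D$ that depends on $z$. Any wrong action ends the episode with reward $1/4$. After the corridor, action 1 pays $1/4$, action 3 pays 0, and action 2 pays $1/4$ in the first task and 0 in the second.

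Every Q-value in the corridor is $1/4$, so $Q^*$ does not depend on $z$ or on the passwords. An agent that knows the passwords identifies the task in one episode.

Divide $[0,1]$ into $16(TK)^2$ equal intervals, and give each an independent uniform password shared by both tasks. With probability at least $15/16$, no interval occurs in two episodes. On a new interval, the agent passes the corridor with probability at most $2^{-D}$.

Unless it passes, only the Bernoulli rewards distinguish the tasks, and each contributes $O(\epsilon^2)$ to the relative entropy. By Pinsker's inequality, after $j$ episodes of a task, the two possible laws of the agent's history are within total variation distance
$$2j\,2^{-D}+\tfrac18+O(\epsilon\sqrt j).$$
This is at most $1/2$ when $j$ is at most a small constant times $\min\{2^D,\epsilon^{-2}\}$.

An $\epsilon$-optimal policy must choose the better first action with probability at least $3/4$, so no policy is $\epsilon$-optimal in both tasks. For each such $j<K$, episode $j+1$ is therefore a mistake with probability at least $1/4$. Sum over tasks and fix the passwords by averaging. □

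## 7. CONCLUSION AND FUTURE WORK

For long episodic tasks with Lipschitz optimal Q-functions, structure shared by those functions can be discovered and used without restricting the dynamics. In particular, a continuum of tasks near an unknown space of fixed dimension has long-run cost $\widetilde O(H^5/\epsilon^2)$ per task.

Several limitations remain. The algorithm enumerates libraries, so its running time is exponential in $\Lambda$. Audited tasks must be longer than the covering number, and the analysis relies on episodic resets. Finally, Theorem 3 establishes optimality only over general families. For subspaces, $\Lambda B$ is quadratic in $N$, whereas the initial cost in [13] is linear in its covering number. We do not know whether a linear dependence is possible while keeping the per-task cost of Theorem 2.

## REFERENCES

[1] D. Abel, D. Arumugam, L. Lehnert, and M. Littman. State abstractions for lifelong reinforcement learning. In *ICML*, 2018.

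[2] A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, and X. Zhang. Provable benefits of representational transfer in reinforcement learning. In *COLT*, 2023.

[3] S. Amani, L. F. Yang, and C.-A. Cheng. Provably efficient lifelong reinforcement learning with linear function approximation. arXiv:2206.00270, 2022.

[4] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

[5] E. Brunskill and L. Li. Sample complexity of multi-task reinforcement learning. In *UAI*, 2013.

[6] E. Brunskill and L. Li. The online coupon-collector problem and its application to lifelong reinforcement learning. arXiv:1506.03379, 2015.

[7] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

[8] T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. In *NeurIPS*, 2024.

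[9] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. In *ICML*, 2021.

[10] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[11] E. Lecarpentier, D. Abel, K. Asadi, Y. Jinnai, E. Rachelson, and M. Littman. Lipschitz lifelong reinforcement learning. In *AAAI*, 2021.

[12] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[13] Y. Liu, Z. Guo, and E. Brunskill. PAC continuous state online multitask reinforcement learning with identification. In *AAMAS*, 2016.

[14] M. Mutti and A. Tamar. Test-time regret minimization in meta reinforcement learning. In *ICML*, 2024.

[15] J. Pazis and R. Parr. PAC optimal exploration in continuous space Markov decision processes. In *AAAI*, 2013.

[16] S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.

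[17] Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

[18] S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6, 1956.

[19] A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

[20] Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In *NeurIPS*, 2021.

[21] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

[22] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

[23] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.
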